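\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Red}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Two-Sided Capacity--Redundancy Inequality\\ for Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khan's Capacity--Redundancy (CR) inequality bounds the total information that a representation of capacity $C$ carries about $T$ tasks by $C$ plus the total correlation (TC) of the labels. We show that this bound and all its subset refinements can be too large by a power of $T$. We replace TC by the least total correlation among couplings of smoothed copies of the labels. The new bound is never larger than the CR bound, and it has a matching lower bound. For every family of classification tasks with class probabilities at least $1/L$, and at every capacity, it is tight up to a factor $O(1+\log L)$. For balanced binary tasks it therefore determines the optimal total information up to a universal constant. The logarithm is the exact worst-case order of the gap. In the linear--Gaussian model, the new redundancy is exactly the best term that can replace TC. The main tool is a comparison theorem for Poisson vectors.
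\end{abstract}

\section{Introduction}
In multi-task learning, one representation $Z$ of an input $X$ serves several labels $Y^{(1)},\dots,Y^{(T)}$ \cite{caruana}. If its capacity is limited, the tasks compete for it unless the same bits are useful to several of them. Khan \cite{khan} made this quantitative. The CR inequality, the main theorem of that paper, states that $I(Z;X)\le C$ implies
\begin{equation}\label{eq:khan}
\sum_{t=1}^T I(Z;Y^{(t)})\le C+\TC(Y^{(1:T)}).
\end{equation}

However, a large TC does not show that sharing helps, for two reasons. First, the left side of \eqref{eq:khan} depends only on the pairs $(X,Y^{(t)})$, while TC also depends on how the labels are coupled. For independent standard normals $X,\varepsilon,\varepsilon'$, the labels $(X+\varepsilon,X+\varepsilon')$ have positive TC. The labels $(X+\varepsilon,X-\varepsilon)$ define the same two tasks and have TC zero. Second, TC counts all redundancy, including the part that a small representation cannot reach. If each of $T/2$ independent fair bits is requested twice, the left side is at most $2C$, while $\TC=(T/2)\log 2$.

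In this paper we imagine a panel of annotators for each task, who sometimes abstain and sometimes guess. We prescribe how each annotator responds to $X$, and we coordinate the annotators so that their answers are as close to independent as possible. The dependence that cannot be removed turns out to be the redundancy that an encoder can use.

In summary, our contributions are: (i) a strengthening of \eqref{eq:khan} under the same hypotheses (Theorem~\ref{thm:upper}); (ii) our main result, a matching lower bound for all classification tasks and all capacities, with a factor that does not depend on $T$ or on the input space (Theorem~\ref{thm:main}); (iii) a proof that this factor has the optimal order (Theorem~\ref{thm:sharp}), and that the earlier subset bounds admit no such guarantee (Proposition~\ref{prop:loose}); (iv) an exact version for Gaussian tasks (Theorem~\ref{thm:gauss}).

\section{Related Work}
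\textbf{Redundancy bounds.} The closest work is \cite{khan}, which also gives subset and shared--private forms of \eqref{eq:khan}. The underlying identity appears in correlation explanation \cite{corex}. Optimizing a converse over couplings with fixed marginal channels is Sato's idea \cite{sato}, and it is also used in information decomposition \cite{broja}. We know of no earlier redundancy bound that is tight for general tasks within a factor independent of $T$.

\textbf{Information bottleneck.} The optimal total information is a bottleneck curve \cite{ww,tishby} whose target is a random task together with its label \cite{stiles}. Such curves have exact expressions as suprema over encoders or input laws, related to strong data processing and Brascamp--Lieb inequalities \cite{ag,agkn,lccv}. Our expression is an infimum, so a single coupling certifies a bound for all encoders. The optimality of Gaussian encoders for Gaussian tasks is known \cite{lccv}. Theorem~\ref{thm:gauss} identifies the optimal value with a least total correlation.

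\textbf{Comparison theorems.} Building on Liu \cite{liu}, van Handel \cite{vh} showed that a subgaussian vector is a conditional expectation of a multiple of a Gaussian vector; see also \cite{st}. Zhao \cite{zhao} extended this to log-concave reference laws, and Bednorz and Martynek \cite{bm26} to Rademacher series. We need a Poisson reference law, which these results do not cover and for which a logarithmic loss is unavoidable. Related structural results on suprema are \cite{bl,bm22,pp}.

\textbf{Bayesian proofs.} Our interpolation adapts the area identities of Zadik \cite{zadik} and Liu and Zadik \cite{lz}. The Cauchy noise and the capped loss in Lemma~\ref{lem:bounded} come from \cite{lz}, and the stopped chaining there follows Talagrand's decomposition arguments \cite{tal}. Hiding planted points in a random background is the device of \cite{mnsz}. What we add is a one-sided interpolation that also handles large likelihood ratios (Lemmas~\ref{lem:flux} and~\ref{lem:large}).

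\section{Two-Sided Capacity--Redundancy Inequality}
All variables take values in standard Borel spaces, and logarithms are natural. An \emph{encoder} is a possibly random representation $Z$ such that $Y^{(1:T)}-X-Z$ is a Markov chain. Put
\[
J(Z)=\sum_{t=1}^T I(Z;Y^{(t)}),\qquad F(C)=\sup\{J(Z): I(Z;X)\le C\}.
\]
For a finite family $V=(V_j)$, let $\TC(V)=\KL(P_V\,\|\bigotimes_j P_{V_j})$. Proofs are in the Supplementary Material.

\begin{definition}[Panel redundancy]
Let $m\ge1$ be an integer and $\alpha,\rho\in(0,1]$. An \emph{$(m,\alpha,\rho)$-panel} is a family $V=(V_{t,i})_{t\le T,\,i\le m}$, jointly distributed with $X$, such that
\[
P_{V_{t,i}|X}=(1-\alpha)\,\delta_\bot+\alpha\big(\rho P_{Y^{(t)}|X}+(1-\rho)P_{Y^{(t)}}\big)\qquad\text{for all }t,i.
\]
Here $\bot$ is a new symbol, called a blank. Let $\Red(m,\alpha,\rho)$ be the infimum of $\TC(V)$ over these panels. With $\kappa(\rho)=\rho+(1-\rho)\log(1-\rho)$ and $\kappa(1)=1$, define
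\[
U(C)=\inf_{m,\alpha,\rho}\ \frac{C+\Red(m,\alpha,\rho)}{m\,\alpha\,\kappa(\rho)}.
\]
\end{definition}

The entries of a panel need not be independent given $X$. Since their marginals are fixed, $\Red$ is the value of a convex program, and this program involves no encoder.

\begin{theorem}[Panel CR inequality]\label{thm:upper}
For all tasks and all $C\ge0$,
\[
F(C)\le U(C)\le C+\Red(1,1,1)\le C+\TC(Y^{(1:T)}).
\]
\end{theorem}

This direction is easy. The main result is its converse. For labels with finitely many values, each of positive probability, define
\[
L=\max_{t,y}\ \operatorname*{ess\,sup}\frac{\PP(Y^{(t)}=y\mid X)}{\PP(Y^{(t)}=y)},
\qquad\text{so that}\qquad 1\le L\le\frac1{\min_{t,y}\PP(Y^{(t)}=y)}.
\]

\begin{theorem}[Two-sided CR inequality]\label{thm:main}
There is a universal constant $K$ such that, for all finite-valued labels and all $C>0$,
\[
\frac{U(C)}{K\log(eL)}\le F(C)\le U(C).
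\]
\end{theorem}

Balanced binary tasks have $L\le2$. For them, no valid upper bound on $F(C)$ improves on $U(C)$ by more than a universal factor, on any instance. The proof gives $K=10^{15}$, which we have not tried to optimize. In the Gaussian model of \cite{khan}, the best additive term can be found with no loss.

\begin{theorem}[Exact Gaussian redundancy]\label{thm:gauss}
Let $X\sim\mathcal N(0,I_d)$ and $Y^{(t)}=u_t^\top X+\varepsilon_t$, where the $\varepsilon_t\sim\mathcal N(0,\sigma_t^2)$, $\sigma_t>0$, are independent of $X$ and of each other. Then
\[
\sup_{C\ge0}\,[F(C)-C]=\Red(1,1,1).
\]
If $\TC(Y^{(1:T)})>0$, this value is strictly smaller than $\TC(Y^{(1:T)})$.
\end{theorem}

\section{Consequences and Impossibility Results}
The log-loss and shared--private bounds of \cite{khan} inherit the new redundancy term.

\begin{corollary}[Log-loss and private features]\label{cor:loss}
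For finite-valued labels and $C>0$, the infimum of the total expected log-loss over encoders of capacity $C$ and per-task predictors lies between
\[
\sum_tH(Y^{(t)})-U(C)\qquad\text{and}\qquad\sum_tH(Y^{(t)})-\frac{U(C)}{K\log(eL)}.
\]
If $(Z_s,Z_1,\dots,Z_T)$ is an encoder with $I(Z_s;X)\le C_s$ and $I(Z_t;X\mid Z_s)\le C_t$, then $\sum_tI(Z_s,Z_t;Y^{(t)})\le U(C_s)+\sum_tC_t$.
\end{corollary}

\textbf{Do subset bounds suffice?} Call weights $\lambda_S\ge0$, $S\subseteq[T]$, a \emph{fractional cover} if $\sum_{S\ni t}\lambda_S\ge1$ for every $t$. Applying \eqref{eq:khan} to each subset gives $F(C)\le\sum_S\lambda_S(C+\TC(Y^S))$. Even the best cover can be far from the truth.

\begin{proposition}[Polynomial gap for subset bounds]\label{prop:loose}
For every square $T$ there are $T$ balanced binary tasks with $F(1)\le1$ and $U(1)\le2K$, for which every fractional cover satisfies
\[
\sum_S\lambda_S\big(1+\TC(Y^S)\big)\ge T^{1/4}/2.
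\]
\end{proposition}

\textbf{Is the logarithm needed?} It is. In the following example Shearer's inequality bounds $F$, and no panel comes close.

\begin{theorem}[The factor $\log(eL)$ is optimal]\label{thm:sharp}
For every integer $d\ge100$ there are tasks with $L=2^d$, $F(1)\le2$ and $U(1)\ge\log(eL)/144$.
\end{theorem}

\section{Poisson Comparison}\label{sec:poisson}
To prove Theorem~\ref{thm:main}, we must turn the absence of a good encoder into a nearly independent panel. Suppose there are many annotators who rarely answer. If they are independent, the numbers of votes for the pairs (task, label) are nearly independent Poisson variables. The next theorem constructs such counts.

Let $\mathcal A$ be a finite set of \emph{sites} with weights $\nu_a>0$. Let $\Pi_\nu$ be the product of the Poisson laws with means $\nu_a$. For a function $f$ of $X$, write $f^Z=\E[f\mid Z]$. Let $\phi(u)=u\log u-u+1$.

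\begin{theorem}[Poisson comparison]\label{thm:poisson}
Let $X$ be finite-valued, and let $\ell_a=\ell_a(X)\in[0,L]$ have mean $1$ for each $a\in\mathcal A$. Suppose that every encoder $Z$ satisfies
\begin{equation}\label{eq:hyp}
\sum_a\nu_a\,\E\phi(\ell_a^Z)\le\frac{I(Z;X)}{8\log(eL)}.
\end{equation}
Then $X$ can be coupled with $N\sim\Pi_\nu$ so that, for all $a$,
\[
\E[N_a\mid X]=\nu_a\big(1+10^{-6}(\ell_a-1)\big).
\]
\end{theorem}

This covers tasks that have no usable redundancy at the given weights. For general tasks we first condition on an optimal encoder. By optimality no further encoder is profitable, and this yields \eqref{eq:hyp} under each conditional law.

\section{Conclusion}
Once redundancy is measured on the least dependent panel, the CR inequality holds in both directions. The loss is a universal constant for balanced binary tasks and has exact worst-case order $\log(eL)$ in general. The result is structural: $K$ is large, the encoders may be random, and we give no efficient algorithm for $U$. It remains open to find a small constant, and to decide whether another way of smoothing labels removes the logarithm.

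\appendix
\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Notation and preliminaries}
Besides the chain rule, data processing and convexity of $\KL$, we use four standard facts.
\begin{itemize}
\item[(F1)] $\TC(V)\le\KL(P_V\|Q)$ for every product law $Q$, and $I(X;O\mid Z)\le\E\KL(P_{O|X,Z}\|Q_Z)$ for every kernel $Q_Z$.
\item[(F2)] (Donsker--Varadhan.) $\KL(P\|Q)\ge\E_Ph-\log\E_Qe^h$.
\item[(F3)] Poisson processes with finite intensities $\mu\ll\mu_0$ have divergence $\int\phi(d\mu/d\mu_0)\,d\mu_0$. A Poisson process $\xi$ of intensity $\mu$ satisfies Mecke's formula $\E\sum_{p\in\xi}h(p,\xi)=\int\E h(p,\xi+\delta_p)\,\mu(dp)$ for $h\ge0$ \cite[Theorem 4.1]{lp}.
\item[(F4)] Two Cauchy laws of scale $s$ whose centers differ by $\delta$ have divergence $\log(1+\delta^2/(4s^2))$ \cite{cn}.
\end{itemize}
The function $\phi$ is convex and nonnegative, $\phi(1)=0$, and $\kappa(\rho)=\phi(1-\rho)$.

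\begin{lemma}[Scalar inequalities]\label{lem:phi}
For $u\ge-1$ and $\rho\in(0,1]$,
\[
\phi(1+\rho u)\ge\kappa(\rho)\phi(1+u),\qquad \rho^2/2\le\kappa(\rho)\le\rho^2,\qquad\phi(1+u)\ge\tfrac13\min(u^2,|u|).
\]
In particular, $\phi(v)\ge v/6$ for $v\ge2$, and $\phi(v)\ge v/4$ for $v\ge4$.
\end{lemma}
\begin{proof}
Taylor's formula gives $\phi(1+u)=u^2\int_0^1w_u(s)\,ds$, where $w_u(s)=(1-s)/(1+su)$ is nonincreasing in $s$. We have $w_{\rho u}\ge w_uw_{-\rho}$, because
\[
(1+su)(1-s\rho)-(1-s)(1+s\rho u)=s(1+u)(1-\rho)\ge0.
\]
Chebyshev's integral inequality gives $\int w_uw_{-\rho}\ge\int w_u\int w_{-\rho}$, which proves the first claim. The second follows from $1-s\le w_{-\rho}\le1$. For $|u|\le1$ we have $\int w_u\ge\int w_1=\phi(2)>1/3$. For $u\ge1$, convexity gives $\phi(1+u)\ge u\phi(2)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:loss}}
Given an encoder $Z$ and a panel $V$, take them independent given $X$. As in the proof of \eqref{eq:khan},
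\begin{equation}\label{eq:crV}
\sum_{t,i}I(Z;V_{t,i})\le\E\KL\Big(P_{V|Z}\,\Big\|\bigotimes_{t,i}P_{V_{t,i}}\Big)=I(Z;V)+\TC(V)\le I(Z;X)+\TC(V).
\end{equation}
Let $p$ be the density of $P_{Z,Y^{(t)}}$ with respect to $P_Z\otimes P_{Y^{(t)}}$. By Lemma~\ref{lem:phi},
\[
I(Z;V_{t,i})=\alpha\int\phi\big(1+\rho(p-1)\big)\,d(P_Z\otimes P_{Y^{(t)}})\ge\alpha\kappa(\rho)\,I(Z;Y^{(t)}).
\]
If there is no density, both informations are infinite. Summing and using \eqref{eq:crV} gives $F\le U$. The other two inequalities hold because $\kappa(1)=1$ and the labels themselves form a $(1,1,1)$-panel.

For the corollary, the least total log-loss given $Z$ is $\sum_tH(Y^{(t)})-J(Z)$, so the first claim restates Theorem~\ref{thm:main}. The second follows from $I(Z_s,Z_t;Y^{(t)})\le I(Z_s;Y^{(t)})+I(Z_t;X\mid Z_s)$. \qed

\section{Proof of Theorem~\ref{thm:poisson}}
We may assume that every value of $X$ has positive probability. For a random vector $h=(h_a)$, write
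\[
\av h=\sum_a\nu_a\E h_a.
\]
Operations act site by site, and we often omit the index $a$ and the argument $X$.

Let $\D$ be the set of arrays $f=(f_a(x))$ for which some coupling of $X$ with $N\sim\Pi_\nu$ has $\E[N_a\mid X]=\nu_a(1+f_a(X))$ for all $a$. We must show that $10^{-6}(\ell-1)\in\D$. The set $\D$ is convex and contains $0$. It is compact, because the couplings form a compact set and $N$ is integrable.

For $f\in\D$ and an encoder $Z$ independent of $N$ given $X$, (F2) with linear test functions gives
\begin{equation}\label{eq:nec}
\av{\phi(1+f^Z)}\le\E\KL(P_{N|Z}\|\Pi_\nu)=I(Z;N)\le I(Z;X).
\end{equation}
For an array $g=(g_a(x))$, let $\omega(g)=\max_{f\in\D}\av{fg}$. Then $\av g+\omega(g)$ is the maximum of $\E[g(X)\cdot N]$ over couplings. By Kantorovich duality \cite[Theorem 5.10]{villani},
\begin{equation}\label{eq:kant}
\av g+\omega(g)=\inf_b\Big\{\E b(X)+\E\max_u\,[g(u)\cdot N-b(u)]\Big\},
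\end{equation}
where $u$ ranges over the values of $X$, and $b$ over real functions of $u$.

\subsection{A flux inequality}
Fix $g$. Given $X=x$, take a Poisson process of finite intensity whose points are \emph{particles} $(a,z_0,v)$ with $v\ne0$. At time $s\ge0$, such a particle is at site $a$ and height $z=z_0+vs$. We require the following.
\begin{itemize}
\item The \emph{rising} particles ($v>0$) at site $a$ have total intensity $\nu_a$, for every $x$.
\item The \emph{falling} particles ($v<0$) start at heights $z_0\le g_a(x)$. Either none is ever deleted, or each is deleted when it reaches height $0$.
\end{itemize}
Let $O_s$ be the collection of positions $(a,z)$ of the particles present at time $s$. It does not record velocities. For $s>0$, assume that there are \emph{fluxes} $\Gamma^\pm_s=\Gamma^\pm_{s,a}(x,z)$ such that, for Borel sets $B$,
\[
\E\Big[\sum|v|\,\mathbf 1\{z\in B\}\ \Big|\ X=x\Big]=\nu_a\int_B\Gamma^\pm_{s,a}(x,z)\,dz.
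\]
The sum runs over the rising ($+$) or falling ($-$) particles present at site $a$ at time $s$. Put $\widehat\Gamma^\pm_s=\E[\Gamma^\pm_s(X,z)\mid O_s]$.

\begin{lemma}[Flux inequality]\label{lem:flux}
For every such system,
\[
\av g+\omega(g)\ge\E\sum_{\rm rising}\min(g_a(X),z_0)+\int_0^\infty\av{\int\min\big(\widehat\Gamma_s^+,\widehat\Gamma_s^-\big)\,dz}ds.
\]
\end{lemma}
\begin{proof}
Fix $b$. Summing over the particles present at time $s$, define
\[
H_s(u)=-b(u)+\sum_{\rm rising}\min(g_a(u),z)-\sum_{\rm falling}(z-g_a(u))_+,\qquad M_s=\max_uH_s(u).
\]
These functions are nondecreasing in $s$ and have finitely many linear pieces. Deletions cause only upward jumps. For large $s$ we have $M_s=\max_u[g(u)\cdot N-b(u)]$, where $N\sim\Pi_\nu$ counts the rising particles. Also,
\[
M_0\ge H_0(X)=-b(X)+\sum_{\rm rising}\min(g_a(X),z_0).
\]

Up to a term that does not depend on $u$, $H_s(u)$ equals $-b(u)-\sum_{(a,z)\in O_s}(z-g_a(u))_+$. Its first maximizer in a fixed order is therefore a function $\hat u(O_s)$ of the positions alone. For all but finitely many $s$,
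\[
M_s'=\sum_{\rm rising}|v|\,\mathbf 1\{z<g_a(\hat u(O_s))\}+\sum_{\rm falling}|v|\,\mathbf 1\{z>g_a(\hat u(O_s))\}.
\]
By Mecke's formula, applied given $X$, the right side has expectation
\[
\sum_a\nu_a\,\E\int\Big(\Gamma^+_{s,a}(X,z)\mathbf 1\{z<\gamma\}+\Gamma^-_{s,a}(X,z)\mathbf 1\{z>\gamma\}\Big)dz,
\qquad\gamma=g_a\big(\hat u(O_s+\delta_{(a,z)})\big).
\]
Since $\gamma$ is a function of $(O_s,a,z)$, we may replace $\Gamma^\pm$ by $\widehat\Gamma^\pm$. Since $\gamma$ takes finitely many values, one of the two indicators equals $1$ for almost every $z$. So the expectation is at least $\langle\int\min(\widehat\Gamma_s^+,\widehat\Gamma_s^-)\,dz\rangle$. Take expectations in $M_\infty\ge M_0+\int_0^\infty M_s'\,ds$ and apply \eqref{eq:kant}.
\end{proof}

\subsection{Bounded arrays}
\begin{lemma}\label{lem:bounded}
If $|f|\le1$ and $\av{(f^Z)^2}\le I(Z;X)$ for every encoder $Z$, then $f/1400\in\D$.
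\end{lemma}
\begin{proof}
Since $\D$ is closed and convex, it suffices to prove $\av{fg}\le1400\,\omega(g)$ for each $g$.

\textbf{Estimation error.} At site $a$, start a Poisson$(2\nu_a)$ number of particles at height $g_a(X)$, with independent standard Cauchy velocities and no deletions. The first term on the right in Lemma~\ref{lem:flux} is $\av g$, and
\[
\Gamma_s^\pm(x,z)=\frac2s\,\psi\Big(\pm\frac{z-g(x)}s\Big),\qquad\psi(v)=\frac{v_+}{\pi(1+v^2)}.
\]
Let $X'$ be a conditionally independent copy of $X$ given $O_s$, and put $d=(g(X')-g(X))/s$. Then
\[
\min(\widehat\Gamma^+_s,\widehat\Gamma^-_s)\ge\E\big[\min(\Gamma_s^+(X,z),\Gamma_s^-(X',z))\mid O_s\big].
\]
When $d>0$, the inner minimum has $z$-integral
\[
2\int_0^d\min(\psi(v),\psi(d-v))\,dv\ge\frac2{\pi(1+d^2)}\cdot\frac{d^2}4\ge\frac{d^2\wedge1}{4\pi}.
\]
The law of $d$ is symmetric. With $\mathcal E(s)=\av{d^2\wedge1}$, Lemma~\ref{lem:flux} therefore gives $\int_0^\infty\mathcal E(s)\,ds\le8\pi\omega(g)$.

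This integral equals $\int_1^2\sum_{k\in\mathbb Z}2^k\mathcal E(\vartheta2^k)\,d\vartheta$. Hence some $\vartheta\in[1,2]$ satisfies $\sum_k\vartheta2^k\mathcal E(\vartheta2^k)\le16\pi\omega(g)$. Choose $s_0\ge\max|g|$ of the form $\vartheta2^k$, and put $s_j=2^{-j}s_0$.

For $j\ge1$, let $(O^j,X_j)$ have the conditional law given $X$ of the pair $(O_s,X')$ at $s=s_j$. Take these pairs independent given $X$. Define
\[
\hat g_0=0,\qquad\hat g_j=g(X_j),\qquad\eta_j=\frac{(g-\hat g_j)^2}{s_j^2}\wedge1,\qquad\Sigma=\sum_{j\ge0}s_j\av{\eta_j}.
\]
Then $\Sigma\le16\pi\omega(g)+\av{g^2}/s_0$.

\textbf{Chaining.} Let $\delta_j$ be $\hat g_j-\hat g_{j-1}$ clipped to $[-3s_j,3s_j]$, and let $h_j=\delta_1+\dots+\delta_j$, with $h_0=0$. We have $\delta_j^2\le9s_j^2(\eta_j+\eta_{j-1})$. This is clear if $\eta_j$ or $\eta_{j-1}$ equals $1$, and otherwise it follows from $|\delta_j|\le s_j(\sqrt{\eta_j}+2\sqrt{\eta_{j-1}})$. Thus
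\begin{equation}\label{eq:incr}
\sum_{j\ge1}\av{\delta_j^2}/s_j\le14\Sigma.
\end{equation}
At each site, let $\tau\in\{1,2,\dots,\infty\}$ be the first $j$ with $|g-\hat g_j|>s_j$, and put $s_\infty=0$. Then $\av{s_\tau}\le\Sigma$. No clipping occurs before $\tau$, so
\begin{equation}\label{eq:stop}
h_j=\hat g_j\quad(j<\tau),\qquad|g-h_j|\le s_{\tau-1}+3\sum_{i\ge\tau}s_i=8s_\tau\quad(\tau\le j\le\infty).
\end{equation}
For $\tau=\infty$, the second statement means $h_\infty=g$.

\textbf{Information.} Let $Z_j=(O^i,X_i)_{1\le i\le j}$ and $I_j=I(Z_j;X)$, with $I_0=0$. Since $X_{j+1}$ is sampled from $O^{j+1}$ alone, $I_{j+1}-I_j=I(X;O^{j+1}\mid Z_j)$. Apply (F1), comparing $O^{j+1}$ with the same Poisson process centered at $h_j$ in place of $g$. By (F3) and (F4),
\[
I_{j+1}-I_j\le2\av{\log\big(1+(g-h_j)^2/s_j^2\big)}.
\]
By \eqref{eq:stop}, the logarithm is at most $\eta_j$ for $j<\tau$, and at most $\log(65\cdot4^k)$ for $j=\tau+k$. Since $\sum_{k\ge0}2^{-k}\log(65\cdot4^k)=2\log260<11.5$,
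\begin{equation}\label{eq:info}
\sum_{j\ge1}s_jI_j=\sum_{j\ge0}s_j(I_{j+1}-I_j)\le2(\Sigma+11.5\av{s_\tau})\le25\Sigma.
\end{equation}

\textbf{Conclusion.} The increment $\delta_j$ is a function of $Z_j$, so $\av{f\delta_j}=\av{f^{Z_j}\delta_j}\le(I_j\langle\delta_j^2\rangle)^{1/2}$. By $|f|\le1$, \eqref{eq:incr}--\eqref{eq:info} and Cauchy--Schwarz,
\[
\av{fg}\le\av{|g-h_\infty|}+\sum_{j\ge1}\av{f\delta_j}\le\big(8+\sqrt{25\cdot14}\big)\Sigma\le27\Sigma.
\]
Let $s_0\to\infty$, and note that $27\cdot16\pi<1400$.
\end{proof}

\subsection{Large likelihood ratios}
\begin{lemma}\label{lem:large}
Under \eqref{eq:hyp}, some $f\in\D$ satisfies $\ell/64-1\le f\le\ell/64$.
\end{lemma}
\begin{proof}
The minimum of $\av{fg}$ over this box of arrays is $\av{\ell g}/64-\av{g_+}$. By separation of compact convex sets, it suffices to show, for every $g$, that
\begin{equation}\label{eq:box}
\omega(g)\ge\av{\ell g_+}/64-\av{g_+}.
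\end{equation}

Put $\lambda=\ell/8$. At site $a$, start a Poisson$(\nu_a)$ number of rising particles at height $0$, with velocity density $(1+v)^{-2}$ on $v>0$. If $g_a(X)>0$, add a Poisson$(\nu_a\lambda_a(X))$ number of falling particles. They start uniformly in $[0,g_a(X)]$, have velocity $-1$, and are deleted at height $0$. Per unit of $\nu_a$, the rising particles have intensity $n_s(z)=s/(s+z)^2$ on $z>0$. The fluxes there are
\[
\Gamma_s^+=\frac z{(s+z)^2},\qquad\Gamma_s^-=\frac\lambda g\,\mathbf 1\{0<z<g-s\},
\]
and $\Gamma_s^-$ is also the intensity of the falling particles. The first term on the right in Lemma~\ref{lem:flux} is $\av{\min(g,0)}=\av g-\av{g_+}$.

For $z\ge s$ we have $\Gamma_s^-\le\lambda/(s+z)\le2\lambda\Gamma_s^+$, and $\Gamma_s^+$ does not depend on $X$. Write $\hat\ell=\E[\ell\mid O_s]$. On the event $\hat\ell\le4$, it follows that $\widehat\Gamma_s^-\le\widehat\Gamma_s^+$ for all $z\ge s$. Let
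\[
B_s=\int_s^\infty\Gamma_s^-\,dz=\lambda(1-2s/g)\,\mathbf 1\{g>2s\}.
\]
Then $B_s\le\lambda$ and $\int_0^\infty B_s\,ds=\lambda g_+/4$. Using $\phi(v)\ge v/4$ for $v\ge4$, and then \eqref{eq:hyp} with $Z=O_s$, we get
\begin{equation}\label{eq:overlap}
\av{\int\min(\widehat\Gamma_s^+,\widehat\Gamma_s^-)\,dz}\ge\av{B_s}-\tfrac18\av{\hat\ell\,\mathbf 1\{\hat\ell>4\}}\ge\av{B_s}-\frac{I(O_s;X)}{16\log(eL)}.
\end{equation}

To bound the information, apply (F1) and (F3) with the rising particles alone as the reference process. Where it is nonzero, the ratio $r=\Gamma_s^-/n_s$ is at most $\lambda g/s$. Also $\phi(1+r)\le r\log(1+r)$. Hence
\[
I(O_s;X)\le\av{\int\Gamma_s^-\log(1+r)\,dz}\le\av{\lambda\,\mathbf 1\{s<g\}\log(2Lg/s)}.
\]
Integrating in $s$ gives
\[
\int_0^\infty I(O_s;X)\,ds\le\log(2eL)\av{\lambda g_+}\le2\log(eL)\av{\lambda g_+}.
\]
So the left side of \eqref{eq:overlap} has integral at least $(\frac14-\frac18)\av{\lambda g_+}=\av{\ell g_+}/64$. Lemma~\ref{lem:flux} now gives \eqref{eq:box}.
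\end{proof}

\subsection{Combining the two parts}
Take $f$ from Lemma~\ref{lem:large} and put $h=(\ell-1)/64-f$. Then $|h|\le1$. By Lemma~\ref{lem:phi},
\[
(h^Z)^2\le2\big((\ell^Z-1)^2\wedge1\big)+2\big((f^Z)^2\wedge1\big)\le6\phi(\ell^Z)+6\phi(1+f^Z).
\]
By \eqref{eq:hyp} and \eqref{eq:nec}, $\av{(h^Z)^2}\le9I(Z;X)$. Lemma~\ref{lem:bounded}, applied to $h/3$, gives $h/4200\in\D$. By convexity,
\[
\frac{\ell-1}{64\cdot4201}=\frac1{4201}\,f+\frac{4200}{4201}\cdot\frac h{4200}\in\D.
\]
Since $0\in\D$ and $64\cdot4201<10^6$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:main}}
The sites are now the pairs $a=(t,y)$. Put $q_a=\PP(Y^{(t)}=y)$ and $\ell_a=\PP(Y^{(t)}=y\mid X)/q_a$. Then $J(Z)=\sum_aq_a\E\phi(\ell_a^Z)$.

\subsection{From counts to panels}
\begin{lemma}\label{lem:panel}
Fix $\theta>0$, $\rho\in(0,1)$ and $B\ge0$, and put $p_a=1-\rho+\rho\ell_a$. Suppose that every finite-valued function $X_0$ of $X$ can be coupled with a vector $N$ of nonnegative integers such that
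\[
\E[N_a\mid X_0]=\theta q_a\,p_a^{X_0}\quad\text{for all }a,\qquad\KL(P_N\|\Pi_{\theta q})\le B.
\]
Then $U(C)\le(C+B)/(\theta\kappa(\rho))$.
\end{lemma}
\begin{proof}
Fix $\epsilon\in(0,1)$. The vector $p$ is bounded, so we can choose $X_0$ with $|p-p^{X_0}|\le\epsilon(1-\rho)/2$ at every site. Take $N$ independent of $X$ given $X_0$.

For each $(t,y)$, throw $N_{(t,y)}$ tokens marked $y$ independently and uniformly into the slots $(t,1),\dots,(t,m)$. If slot $(t,i)$ receives exactly one token, let $V'_{t,i}$ be its mark. Otherwise let $V'_{t,i}=\bot$. With $N_t=\sum_yN_{(t,y)}$ and $a=(t,y)$,
\[
\PP(V'_{t,i}=y\mid X)=\frac1m\E\big[N_a(1-1/m)^{N_t-1}\mid X_0\big]=:\frac\theta m\,q_ap_a'.
\]
By monotone convergence, $p'\to p^{X_0}$ at each of the finitely many values of $X_0$. So $|p-p'|\le\epsilon(1-\rho)$ for large $m$. Since $1-\rho\le p\le L$,
\[
p'':=p+\frac{1-\epsilon}\epsilon(p-p')\in[0,L+1].
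\]
For large $m$, let $V''$ have independent entries given $X$, with $\PP(V''_{t,i}=y\mid X)=\theta q_ap_a''/m$ and the remaining mass on $\bot$. Using an independent coin, set $V=V'$ with probability $1-\epsilon$ and $V=V''$ otherwise. Since $(1-\epsilon)p'+\epsilon p''=p$, this is an $(m,\theta/m,\rho)$-panel.

Let $Q$ be the law that $V'$ would have if $N\sim\Pi_{\theta q}$. By Poisson splitting, $Q$ is a product law, and its $(t,i)$ marginal gives mass $\theta q_ae^{-\theta/m}/m$ to $y$. Data processing gives $\KL(P_{V'}\|Q)\le B$. Given $X$, each of the $mT$ entries of $V''$ has $\chi^2$-divergence $O(1/m)$ from the corresponding marginal of $Q$, with a constant depending only on $\theta$ and $L$. So $\KL(P_{V''}\|Q)\le B'$ for large $m$, where $B'$ does not depend on $m$ or $\epsilon$. By (F1) and convexity, $\TC(V)\le B+\epsilon B'$. Insert this panel in the definition of $U$ and let $\epsilon\to0$.
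\end{proof}

\subsection{Conditioning on an optimal encoder}
Fix $\beta>0$ and define
\[
\Psi(\beta)=\sup_Z\,[\beta J(Z)-I(Z;X)],\qquad c=\frac{10^{-6}}2,\qquad\gamma=\frac\beta{8\log(eL)}.
\]
We verify the hypothesis of Lemma~\ref{lem:panel} with
\[
\theta=(1+c)\gamma,\qquad\rho=\frac c{2+2c},\qquad B=\Psi(\beta).
\]
Replacing $X$ by a function $X_0$ replaces $\ell$ by $\ell^{X_0}$, keeps the bound $\ell\le L$, and does not increase $\Psi$. So we may assume that $X$ is finite-valued and construct $N$ for $X$ itself.

\textbf{The optimal encoder.} Put $r=(1+\ell)/2\in[\frac12,L]$ and $\tilde J(Z)=\sum_aq_a\E\phi(r_a^Z)$. By convexity, $\tilde J\le J/2$. The objective $\beta\tilde J(Z)-I(Z;X)$ is the mean of a continuous function of the posterior $P_{X|Z}$. By Carath\'eodory's theorem, its supremum over all encoders is attained by a finite-valued encoder $W$. A constant encoder has objective $0$, so $I(W;X)\le\beta\tilde J(W)$. Therefore
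\begin{equation}\label{eq:psi}
\Psi(\beta)\ge2\beta\tilde J(W)-I(W;X)\ge\beta\tilde J(W).
\end{equation}

Fix a value $w$ of $W$. We now work under the conditional law given $W=w$, indicated by a subscript $w$. Put $\bar r_a=\E_wr_a$. Appending a further encoder $Z$ to $W$ on the event $W=w$ cannot increase the objective. By the chain rule, this says
\begin{equation}\label{eq:opt}
\frac{I_w(Z;X)}\beta\ge\sum_aq_a\big(\E_w\phi(r_a^Z)-\phi(\bar r_a)\big)=\sum_aq_a\bar r_a\,\E_w\phi(r_a^Z/\bar r_a),
\end{equation}
where $r^Z=\E_w[r\mid Z]$.

\textbf{The counts.} Call a site \emph{light} if $\bar r_a\le2$, and \emph{heavy} otherwise. On light sites, put $\tilde\ell_a=1+(r_a-\bar r_a)/2$. This lies in $[0,2L]$ and has conditional mean $1$. By convexity, $\phi(\tilde\ell_a^Z)\le(\bar r_a/2)\,\phi(r_a^Z/\bar r_a)$. With $\nu=\gamma q$, \eqref{eq:opt} gives
\[
\sum_{a\text{ light}}\nu_a\E_w\phi(\tilde\ell_a^Z)\le\frac\gamma{2\beta}I_w(Z;X)\le\frac{I_w(Z;X)}{8\log(2eL)}.
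\]
So Theorem~\ref{thm:poisson} applies with $2L$ in place of $L$. It gives counts on the light sites that are independent Poisson$(\nu_a)$ given $W=w$, and have means $\nu_a(1+c(r_a-\bar r_a))$ given $X$ and $W=w$. Add to each an independent Poisson$(c\nu_a\bar r_a)$ variable, and call the result $N_a$. On heavy sites, draw $N_a\sim\text{Poisson}(\nu_a(1+cr_a))$, independently of all other counts given $(X,W)$.

Do this for every $w$. At every site we then have the required mean,
\[
\E[N_a\mid X,W]=\nu_a(1+cr_a)=\theta q_a(1-\rho+\rho\ell_a).
\]

\textbf{Their divergence.} For $u\ge0$, the divergence of Poisson$(\nu_a(1+cu))$ from Poisson$(\theta q_a)$ is
\[
\nu_a(1+c)\,\phi\Big(\frac{1+cu}{1+c}\Big)\le c\nu_a\phi(u).
\]
Given $W=w$, the light counts are independent Poisson$(\nu_a(1+c\bar r_a))$ variables. Apply the chain rule with the light counts first, and use convexity to condition the heavy counts on $X$. This gives
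\[
\KL(P_{N|W=w}\|\Pi_{\theta q})\le c\sum_{a\text{ light}}\nu_a\phi(\bar r_a)+c\sum_{a\text{ heavy}}\nu_a\E_w\phi(r_a).
\]
On heavy sites, $\E_w\phi(r_a)\le\bar r_a\log L-\bar r_a+1\le6\phi(\bar r_a)\log L$ by Lemma~\ref{lem:phi}. Averaging over $w$ and using \eqref{eq:psi},
\[
\KL(P_N\|\Pi_{\theta q})\le6c\gamma\log(eL)\,\tilde J(W)\le\beta\tilde J(W)\le\Psi(\beta).
\]

\subsection{Choosing the multiplier}
We return to the original input $X$. For every $\beta>0$, Lemma~\ref{lem:panel} now gives
\[
U(C)\le K\log(eL)\,\frac{C+\Psi(\beta)}\beta,\qquad K=\frac8{\kappa(\rho)}\le\frac{16}{\rho^2}<10^{15}.
\]
The function $F$ is bounded and nondecreasing, and it is concave by time sharing. So it has a supergradient $\sigma\ge0$ at $C>0$. Every encoder with $I(Z;X)<\infty$ then satisfies $J(Z)\le F(C)+\sigma(I(Z;X)-C)$. If $\sigma>0$, take $\beta=1/\sigma$, which gives $C+\Psi(\beta)\le\beta F(C)$. If $\sigma=0$, then $\Psi(\beta)\le\beta F(C)$, and we let $\beta\to\infty$. In both cases $U(C)\le K\log(eL)F(C)$. The other inequality is Theorem~\ref{thm:upper}. \qed

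\section{Gaussian Specialization and Tightness}
\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
For a matrix $0\prec A\preceq I$, put $d_t=u_t^\top Au_t+\sigma_t^2$ and
\[
G(A)=\frac12\log\det A+\frac12\sum_t\log\frac{|u_t|^2+\sigma_t^2}{d_t}.
\]
Write $X=M+E$ with independent $M\sim\mathcal N(0,I-A)$ and $E\sim\mathcal N(0,A)$. The encoder $M$ has $J(M)-I(M;X)=G(A)$. By Theorem~\ref{thm:upper},
\[
G(A)\le\sup_C\,[F(C)-C]\le\Red(1,1,1).
\]
It remains to find $A$ and a panel with $\TC(V)\le G(A)$.

Let $A$ maximize $G$. A maximizer exists because $G\to-\infty$ as $\det A\to0$. Put $\Lambda=2\nabla G(A)=A^{-1}-\sum_tu_tu_t^\top/d_t$. Optimality in the directions $-vv^\top$ gives $\Lambda\succeq0$. Optimality in the direction $I-A$ gives $\operatorname{tr}\Lambda(I-A)\le0$. Hence $\Lambda(I-A)=0$, that is, $\Lambda A=A\Lambda=\Lambda$.

Take independent $M\sim\mathcal N(0,I-A)$, $\xi_t\sim\mathcal N(0,d_t)$ and $\zeta\sim\mathcal N(0,\Lambda)$, and set
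\[
E=A\sum_tu_t\xi_t/d_t+\zeta,\qquad X=M+E,\qquad V_t=u_t^\top M+\xi_t.
\]
Then $\operatorname{Cov}(E)=A(A^{-1}-\Lambda)A+\Lambda=A$, so $X\sim\mathcal N(0,I)$. Also $\operatorname{Cov}(X,V_t)=u_t$ and $\operatorname{Var}(V_t)=|u_t|^2+\sigma_t^2$. Thus $V$ is a $(1,1,1)$-panel.

Since $\Lambda M=0$ almost surely, $A\sum_tu_tV_t/d_t=X-\zeta$. Let $P$ be the orthogonal projection onto the range of $I-A$. Then $P\zeta=0$, so $PX$ is a function of $V$. Hence $I(M;V)\ge I(M;PX)=-\frac12\log\det A$. The $V_t$ are independent given $M$, and therefore
\[
\TC(V)=\sum_tI(M;V_t)-I(M;V)\le G(A).
\]

For strictness, let $Y$ be the original labels and suppose $\TC(Y)>0$. If $A=I$, then $G(A)=0$. Otherwise,
\[
G(A)\le\TC(Y)+I(M;Y)-I(M;X)=\TC(Y)-I(M;X\mid Y).
\]
The last information is positive, because $\E[M\mid X,Y]=(I-A)X$ and $\operatorname{Cov}(X\mid Y)\succ0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:loose}}
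Let $T=n^2$ and let $X$ be uniform on $\{\pm1\}^n$. For $b,i\in[n]$, put $Y^{(b,i)}=X_b\xi_{b,i}$, where the $\xi_{b,i}$ are independent signs of mean $n^{-1/2}$, independent of $X$. A binary symmetric channel of correlation $\epsilon$ contracts mutual information by the factor $\epsilon^2$ \cite{ag}. Hence $J(Z)\le\sum_bI(Z;X_b)\le I(Z;X)$. So $F(1)\le1$, and Theorem~\ref{thm:main} gives $U(1)\le2K$.

Let $Y_1,\dots,Y_{j+1}$ be distinct labels with the same $b$, and put $S_j=Y_1+\dots+Y_j$. Their pairwise correlations equal $1/n$. By Pinsker's inequality and Cauchy--Schwarz,
\[
I(Y_{j+1};Y_1,\dots,Y_j)\ge\frac12\E\big[\E[Y_{j+1}\mid Y_1,\dots,Y_j]^2\big]\ge\frac{(\E[Y_{j+1}S_j])^2}{2\E S_j^2}\ge\frac{(j/n)^2}{4j}.
\]
So $k$ such labels have total correlation at least $k(k-1)/(8n^2)$. The $n$ groups are independent and $|S|\le n^2$. Therefore
\[
1+\TC(Y^S)\ge1+\frac{|S|^2/n-|S|}{8n^2}\ge\frac78+\frac{|S|^2}{8n^3}\ge\frac{|S|}{2n^{3/2}}.
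\]
Every fractional cover has $\sum_S\lambda_S|S|\ge n^2$, which gives the claim. \qed

\section{Proof of Theorem~\ref{thm:sharp}}
Let $T=d+1$, and let $X$ assign independent fair bits to the edges of the complete graph on $[T]$. Let $Y^{(t)}\in\{0,1\}^d$ list the bits on the edges at vertex $t$. Then $L=2^d$. Each edge lies at two vertices, so Shearer's inequality \cite{shearer} gives $\sum_tH(Y^{(t)}\mid Z)\ge2H(X\mid Z)$. Since $\sum_tH(Y^{(t)})=2H(X)$, we get $F(1)\le2$.

Take any $(m,\alpha,\rho)$-panel $V$ and put $k=m\alpha T$. We claim that
\begin{equation}\label{eq:claim}
\rho^2k\ge144\quad\Longrightarrow\quad\TC(V)\ge\rho^2k/24.
\end{equation}
The claim gives $1+\TC(V)\ge\rho^2k/144$ for every panel. Since $m\alpha\kappa(\rho)\le\rho^2k/T$, it follows that $U(1)\ge T/144\ge\log(eL)/144$. To prove the claim, assume $\rho^2k\ge144$. Then $k\ge144$ and $\rho k\ge12\sqrt k$.

\textbf{Many answers: $k\ge4d^4$.} Keeping only the contribution of the true label and using Lemma~\ref{lem:phi},
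\[
\sum_{t,i}I(X;V_{t,i})\ge k\,2^{-d}\phi\big(1+\rho(2^d-1)\big)\ge\frac\mu{12},\qquad\mu=\min(2^d\rho^2k,\ \rho k).
\]
Here $\mu\ge\rho^2k$ and $\mu\ge24d^2\ge24H(X)$. By \eqref{eq:crV} with $Z=X$, we have $\TC(V)\ge\mu/12-H(X)\ge\mu/24$.

\textbf{Few answers: $k<4d^4$.} Let $M(V)$ be the largest number of nonblank entries that agree with a single assignment of bits to the edges. The assignment $X$ shows that $\E M\ge\rho k$.

Let $Q$ be the product of the marginals of $V$. Under $Q$, nonblank entries are uniform on $\{0,1\}^d$. Fix $j$ slots belonging to $n$ distinct vertices. They contain $jd$ bits and cover $nd-\binom n2$ edges. So they are all nonblank and consistent with probability $\alpha^j2^{-h}$, where
\[
h=(j-n)d+\binom n2\ge\sum_{i=0}^{j-1}\min(i,d)\ge\frac j2\min(j-1,d).
\]
A union bound gives $Q(M\ge j)\le(k^j/j!)\,2^{-j\min(j-1,d)/2}$. Put $j_0=1+2\log_2(ek)$. Since $d\ge100$ and $k<4d^4$, we have $j_0-1\le d$. Hence $Q(M\ge j)\le e^{-j}/j!$ for $j\ge j_0$, and $\E_Qe^M\le e^{j_0}+e\le e^{j_0+1}$. By (F2),
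\[
\TC(V)\ge\rho k-2-2\log_2(ek)\ge\rho k-6\sqrt k\ge\rho k/2.
\]
This proves \eqref{eq:claim}. \qed

\textbf{The logarithm in Theorem~\ref{thm:poisson}.} The same example shows that it cannot be removed. With $\nu=\theta q$, the left side of \eqref{eq:hyp} is at most $2\theta I(Z;X)$. If the conclusion of that theorem holds with some $\rho\in(0,1)$ in place of $10^{-6}$, then Lemma~\ref{lem:panel} with $B=0$ gives $U(1)\le1/(\theta\kappa(\rho))$. This forces $\theta\le144/(\kappa(\rho)\log(eL))$.

\end{document}
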